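# SEQUENTIAL DENSITY ESTIMATION WITH A COST PER OBSERVATION: A TRANSITION AT $L_3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a stopping rule choose the sample size of a kernel density estimate as well as an oracle who knows the density? We take the loss to be the $L_p$ error plus a cost $c$ per observation, and assume no smoothness. For densities on the torus with a known upper bound, and an oracle using a flat-top kernel, we find the exact order, as $c\to0$, of the best worst-case ratio to the oracle risk. It is $1$ for $1\le p<3$, $(\log\log(1/c))^{1/9}$ for $p=3$, $c^{-2(p-3)/(24p+9)}$ for $3<p<\infty$, and $c^{-1/12}$ for the uniform error. Only in the last case is the optimal order attained with a nonrandom sample size. For the $L_1$ error and the usual nonnegative compactly supported kernels, a second rule is asymptotically within a constant factor of the oracle for every density on $\mathbb R^d$.

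*Key words and phrases.* Density estimation, sequential estimation, stopping rule, sampling cost, oracle inequality, adaptation.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are drawn independently from an unknown density $f$ in dimension $d$. The kernel estimate

$$\hat f_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i)$$

requires two choices, the bandwidth $h$ and the sample size $n$. For given $n$, the data can select $h$ nearly optimally without any smoothness assumption. See Stone (1984), Devroye and Lugosi (1996) and Goldenshluger and Lepski (2011).

Work on the choice of $n$ has mostly prescribed the accuracy. Martinsek (1992) did so for the mean integrated squared error, and Kundu and Martinsek (1997) for the $L_1$ error. Xu and Martinsek (1995), our starting point, obtained a sequential fixed-width confidence band. These rules rely on a known amount of smoothness, and prescribed accuracy is largely incompatible with adaptation. Efromovich (1995) showed that sharp adaptation with assigned squared risk is possible only when the smoothness is known within a factor of two. For confidence bands, Low's (1997) theorem rules out adaptation even between two Hölder classes.

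Thus one cannot in general tell how accurate an estimate is. It may still be possible to tell whether more data are worth their cost. This is the formulation of Robbins (1959), solved for the mean of an unknown distribution by Chow and Yu (1981). A *procedure* consists of a stopping time $N\ge1$ and an estimate $\hat f$ based on $X_1,\ldots,X_N$, both possibly randomized. Its risk and the oracle risk are

$$\mathcal R(f)=E_f\{\|\hat f-f\|_p+cN\},\qquad \rho(f)=\inf_{n,h}\{E_f\|\hat f_{n,h}-f\|_p+cn\}.\tag{1.1}$$

Our first result uses the following assumptions.

**(A.1)** $f$ belongs to the class $\mathcal F$ of all densities on $(\mathbb R/\mathbb Z)^d$ bounded by a known constant $M\ge2$.

**(A.2)** $0<h\le1$, and $K_h$ has Fourier coefficients $\chi(hl)$, $l\in\mathbb Z^d$. Here $\chi:\mathbb R^d\to[0,1]$ is infinitely differentiable and even, equals $1$ on $[-1,1]^d$, and vanishes outside $[-2,2]^d$.

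With such a flat-top kernel the oracle profits from every degree of smoothness. The price of not knowing $f$ is

$$\Pi_p(c)=\inf_{(N,\hat f)}\ \sup_{f\in\mathcal F}\ \mathcal R(f)/\rho(f).$$

Write $\ell=\log\log(1/c)$ and

$$\pi=\pi_p(c)=\begin{cases}1,&1\le p<3,\\ \ell^{1/9},&p=3,\\ c^{-2(p-3)/(24p+9)},&3<p<\infty,\\ c^{-1/12},&p=\infty.\end{cases}$$

The exponent $3$ has a simple heuristic explanation. Estimating a component of $f$ with $D$ degrees of freedom costs $\min_n\{(D/n)^{1/2}+cn\}\asymp(cD)^{1/3}$, so the component is worth estimating when its norm exceeds this amount. For $p\ge2$, it can be *detected* with $m$ observations when its norm exceeds $m^{-1/2}D^{(1-1/p)/2}$. A sample of size $m=c^{-2/3}$ is always affordable. It detects everything worth estimating precisely when $(1-1/p)/2\le1/3$. A stopping rule must also ignore components that are detectable but not worth estimating, and this is the main difficulty.

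Our rule for $p<\infty$ is as follows. Put $D_j=2^{jd}$, $V_j=K_{2^{-j}}$ and $\delta_j=(cD_j)^{1/3}$. For a large constant $\Lambda$, set

$$R=\Lambda\pi,\qquad j_0=0.\tag{1.2}$$

Let $A_j=R\delta_j$, and let $\bar k$ be the last index with $A_{\bar k}\le1$. At stage $j=j_0,j_0+1,\ldots$, draw three new batches of $m=\lceil A_j/c\rceil$ observations, with empirical measures $P^0,P^1,P^2$. For $j<k\le\bar k$, let

$$\hat g_i=(V_k-V_j)*P^i,\qquad\sigma=(D_k/m)^{1/2},\qquad s=\min(\sigma,1),$$

$$w=\min(|\hat g_0|+s,1)^{p-2},\qquad T_{jk}=\int w\,\hat g_1\hat g_2 .$$

Let $\Phi(t)$ be the smaller and $\Psi(t)$ the larger of $t^p$ and $t^2(t+s)^{p-2}$. With $a=\Psi(\delta_j)$ and $\nu=s^{p-2}\sigma m^{-1/2}$, define

$$\tau_{jk}=\begin{cases}\{(a+\nu)\Phi(A_k)\}^{1/2},&p\ne3,\\ \{a\Phi(A_k)\}^{1/2}+\Lambda\sigma^2(\ell/m)^{1/2},&p=3.\end{cases}$$

Sampling ends at stage

$$J=\min\{j\ge j_0:\ T_{jk}\le\tau_{jk}\text{ for all }j<k\le\bar k\}.\tag{1.3}$$

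The estimate is $\hat f=\hat f_{N,2^{-J}}$, computed from all $N$ observations.

**THEOREM 1.** *Assume (A.1) and (A.2), and let $1\le p\le\infty$. As $c\to0$,*

$$\Pi_p(c)\asymp\pi_p(c),$$

*with constants depending only on $p,d,M,\chi$. For $p<\infty$ this order is attained by (1.3), with $\Lambda=\Lambda(p,d,M,\chi)$ large enough. For $p=\infty$ it is attained with $N=\lceil c^{-3/4}\rceil$. For every $p$, a procedure with nonrandom $N$ has worst-case ratio at least of order $c^{-1/12}$.*

Sequential sampling therefore gains a power of $c$ in every $L_p$ with $p<\infty$. In the uniform norm, which governs confidence bands, it gains at most a constant factor.

The same threshold decides minimax adaptation. Let $\mathcal T_j$ be the trigonometric polynomials of degree at most $2^j$ in each variable, and let $b_j(f)$ be the $L_p$ distance from $f$ to $\mathcal T_j$. The Nikol'skii class of smoothness $\alpha$ is

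$$\Sigma_\alpha=\{f\in\mathcal F:\ b_j(f)\le2^{-j\alpha}\text{ for all }j\ge0\}.$$

Let $\mathcal M_\alpha=\inf\sup_{f\in\Sigma_\alpha}\mathcal R(f)$, the infimum being over all procedures.

**COROLLARY 1.** (a) *If $1\le p\le3$, one procedure satisfies $\sup_{\Sigma_\alpha}\mathcal R\asymp\mathcal M_\alpha\asymp c^{\alpha/(3\alpha+d)}$ for every $\alpha>0$.*

(b) *Let $3<p\le\infty$ and $\alpha>d/(2p)$. For every sufficiently large $\alpha'$ there is an $\eta>0$ such that, for small $c$, every procedure has $\sup_{\Sigma_\alpha}\mathcal R\ge c^{-\eta}\mathcal M_\alpha$ or $\sup_{\Sigma_{\alpha'}}\mathcal R\ge c^{-\eta}\mathcal M_{\alpha'}$.*

For the $L_1$ error, all conditions on $f$ can be dropped. We work on $\mathbb R^d$, with $K_h(x)=h^{-d}K(x/h)$, and assume:

**(A.3)** $K$ is a bounded probability density with compact support, it is bounded away from zero on some cube, and $\|K_h-K\|_1=O(1-h)$ as $h\uparrow1$.

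The uniform and Epanechnikov kernels qualify.

**THEOREM 2.** *Assume (A.3) and let $p=1$. There are a randomized procedure, depending only on $c$ and $K$, and a constant $C=C(K)$ such that every density $f$ on $\mathbb R^d$ satisfies*

$$\limsup_{c\to0}\ \mathcal R(f)/\rho(f)\le C,$$

*where the infimum in (1.1) is over all $n\ge1$ and $h>0$.*

This does for the sample size what Devroye and Lugosi (1996) did for the bandwidth, though with an unspecified constant. All our results concern risk, and no coverage statement is made.

Several ideas come from earlier work. The gap between detection and estimation, and the sparse priors in our lower bounds, belong to Ingster's theory [Ingster and Suslina (2003)]. The iterated logarithm arising from a mixture over scales is due to Spokoiny (1996). Testing one small value of a norm against another is studied by Lepski, Nemirovski and Spokoiny (1999) and by Canonne, Jain, Kamath and Li (2022). The latter use a quadratic statistic with estimated weights in the discrete $L_1$ case. For linear models, Kong and Valiant (2018) and Wang and Xu (2027) predict from a small sample what a larger one would achieve. We know of no earlier result on the optimality of stopping rules for the losses (1.1) without smoothness assumptions.

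Sections 2 and 3 establish Theorem 1 and Corollary 1. Theorem 2 is proved in Section 4.

## 2. Some lemmas

Lemma 1 collects moment bounds, and Lemma 2 replaces $\rho$ by an explicit quantity. Lemma 3 describes the statistic $T_{jk}$. Together with the arithmetic in Lemma 4, it will show that the rule seldom stops early. Lemma 5 shows that it seldom stops late. Lemmas 6 and 7 supply the lower bounds.

Here and in Section 3 we assume (A.1) and (A.2), and $c$ is small. The symbols $C$, $\kappa$ and $\lesssim$ involve positive constants independent of $c$, $f$, the levels and the sample sizes. In this section they are also independent of $\Lambda\ge1$. We write $P$ for the law of $X_1$ and $P_n$ for the empirical measure.

By Poisson summation, $\|K_h\|_1\lesssim1$ and $\|K_h\|_\infty\lesssim h^{-d}$. Since convolution with $V_j$ fixes $\mathcal T_j$,

$$\beta_j:=\|f-V_j*f\|_p\lesssim b_j,\qquad\|g\|_\infty\lesssim D_j^{1/p}\|g\|_p\quad(g\in\mathcal T_{j+1}).\tag{2.1}$$

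Put $D_j^*=D_j$ if $p<\infty$ and $D_j^*=(j+1)D_j$ if $p=\infty$. In both cases let $\delta_j=(cD_j^*)^{1/3}$.

**LEMMA 1.** *Let $L$ be even, with $\|L\|_1\lesssim1$ and $\|L\|_\infty\lesssim D$. Let $e=L*(P_m-P)$ and $\sigma^2=D/m$.*

(a) *$Ee(x)^2\lesssim\sigma^2$. If $\sigma\le1$, then $E|e(x)|^u\lesssim\sigma^u$ for each fixed $u>0$.*

(b) *$E(\int\varphi e)^2\lesssim\|\varphi\|_2^2/m$ for nonrandom $\varphi$.*

(c) *For a suitable constant $C_1$ and $\lambda_j=C_1\{(j+1)D_j/m\}^{1/2}$,*

$$E\max_{j:\,(j+1)D_j\le m}\big(\|V_j*(P_m-P)\|_\infty-\lambda_j\big)_+\lesssim m^{-1/2}.$$

**PROOF.** We have $E|L(x-X_1)|^u\lesssim D^{u-1}$ for $u\ge1$, so (a) follows from Rosenthal's inequality. For (b), note that $\int\varphi e=(P_m-P)(L*\varphi)$ and $P(L*\varphi)^2\le M\|L\|_1^2\|\varphi\|_2^2$.

The uniform norm of a member of $\mathcal T_{j+1}$ is at most twice its maximum modulus on a fixed grid of $O(D_j)$ points. Bernstein's inequality and a union bound therefore give, for $(j+1)D_j\le m$ and $x\ge0$,

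$$\Pr\{\|V_j*(P_m-P)\|_\infty>\lambda_j+Cx(D_j/m)^{1/2}\}\le D_j^{-1}e^{-x}.$$

Integrating in $x$ and summing in $j$ proves (c). □

**LEMMA 2.** *Uniformly over $\mathcal F$, $\ \rho(f)\asymp r(f):=\min_{j\ge0}\{b_j(f)+\delta_j\}$.*

**PROOF.** Note that $c^{1/3}\le r\lesssim1$. If $\delta_j\le1$, take $h=2^{-j}$ and $n=\lceil\delta_j/c\rceil\ge D_j^*$. Then (2.1) and Lemma 1 give $\rho\lesssim b_j+\delta_j$. In particular $\rho\lesssim1$, which covers the indices with $\delta_j>1$.

Conversely, let $2^{-j-1}<h\le2^{-j}$, $D=D_j$ and $e=K_h*(P_n-P)$. Since $K_h*f\in\mathcal T_{j+2}$, Jensen's inequality and the triangle inequality show that $E\|\hat f_{n,h}-f\|_p$ is at least $b_{j+2}$ and at least $\frac12E\|e\|_p$. Also $(D_j^*/n)^{1/2}+cn\ge\delta_j$. It therefore suffices to prove

$$E\|e\|_p\gtrsim\min\{1,(D_j^*/n)^{1/2}\}.\tag{2.2}$$

The left side is nonincreasing in $n$, by Jensen's inequality, so we may assume $n\ge D_j^*$.

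For $l\ne0$, the variable $l\cdot X_1$ modulo $1$ has a density bounded by $M$. Hence the Fourier coefficient $f_l$ satisfies $|f_l|\le1-\kappa$, and

$$E\|e\|_2^2=n^{-1}\sum_l\chi(hl)^2(1-|f_l|^2)\gtrsim D/n.$$

Now $E\|e\|_2^2\le(E\|e\|_1)^{2/3}(E\|e\|_4^4)^{1/3}$, so Lemma 1(a) gives $E\|e\|_1\gtrsim(D/n)^{1/2}$. This proves (2.2) unless $p=\infty$ and $j$ is large.

In that case we use the minoration for Rademacher sums [Talagrand (2014), Section 5.3]. If vectors $t_1,\ldots,t_I$ are at mutual Euclidean distance at least $u$ and have entries bounded by $v$, then

$$E\max_i\sum_l\epsilon_lt_{il}\gtrsim\min\{u(\log I)^{1/2},\,u^2/v\}.$$

We have $K_h(x)\ge\kappa D$ for $|x|\le\kappa h$, and $|K_h(x)|\le\kappa D/2$ for $|x|\ge Ch$. Partition the torus into equal cubes with diameter of order $h$ and at most $\kappa h$. The cubes whose probability is at least half their volume fill a volume of at least $1/(2M)$. Select $\gtrsim D$ of them with centers $x_i$ at mutual distance at least $(C+\kappa)h$.

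Since $n/D\ge j+1$ is large, Chebyshev's and Markov's inequalities show that, with probability at least $1/2$, at least half the selected cubes contain $\gtrsim n/D$ observations. For these cubes the vectors $t_i=(K_h(x_i-X_l)/n)_{l\le n}$ allow $u\asymp(D/n)^{1/2}$ and $v\asymp D/n$. Symmetrization gives

$$2E\|e\|_\infty\ge E\max_i\Big|\sum_l\epsilon_lt_{il}\Big|-Cn^{-1/2},$$

and (2.2) follows. □

In Lemmas 3–5, $p<\infty$. For a pair $j<k$, write

$$g=(V_k-V_j)*f,\qquad e_i=\hat g_i-g,\qquad Y=|g|+s,\qquad\mu=\int g^2Y^{p-2},\qquad S=\int wg^2,$$

and abbreviate $T_{jk}$ to $T$. Comparison of integrands and Hölder's inequality give

$$\Phi(\|g\|_p)\le\mu\le\Psi(\|g\|_p).\tag{2.3}$$

For $p<2$, the Hölder step is $\|g\|_p^2\le\mu\|Y\|_p^{2-p}$.

**LEMMA 3.** *We have $ES\lesssim\mu$ and*

$$E(T-S)^2\lesssim\nu^{2/p}(\mu+\nu)^{2-2/p}.\tag{2.4}$$

*For every $\tau\ge\nu$,*

$$\Pr(T>\tau)\lesssim(\mu+\nu)/\tau,\qquad\Pr(T\le\tau)\lesssim(\tau/\mu)^{1/p}.\tag{2.5}$$

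**PROOF.** Since $f\le M$, we have $Y\lesssim1$. If $s=1$, then $w=1$ and $Y\asymp1$. If $s<1$ and $Z=1+|e_0|/s$, then

$$Y/Z\lesssim\min(|\hat g_0|+s,1)\le YZ.$$

By Lemma 1(a), in both cases,

$$E\{w(x)/Y(x)^{p-2}\}^u\lesssim1\quad\text{for each fixed real }u.\tag{2.6}$$

This gives $ES\lesssim\mu$. If $\mu>0$, Jensen's inequality for the probability density $g^2Y^{p-2}/\mu$ also gives $E(\mu/S)^2\lesssim1$.

Next, $T-S=\int wge_1+\int w\hat g_1e_2$. The batches are independent, so Lemma 1 and (2.6) yield

$$E(T-S)^2\lesssim m^{-1}\int Y^{2p-4}(g^2+\sigma^2).$$

If $s=1$, this is $\lesssim\sigma^2/m=\nu^2$. Otherwise $\nu^2=\sigma^{2p-2}/m$ and $\nu^{2/p}=D_k^{1-1/p}/m$. For $p\le2$ we use

$$Y^{2p-4}g^2\le(g^2Y^{p-2})^{2-2/p},\qquad Y^{2p-4}\sigma^2\le\sigma^{2p-2},$$

which bound the integral by $\mu^{2-2/p}+\sigma^{2p-2}$. For $p>2$, (2.1) and (2.3) bound it by a constant times

$$\|g\|_\infty^{p-2}\|g\|_p^p+\sigma^{2p-2}\lesssim D_k^{1-2/p}\mu^{2-2/p}+\sigma^{2p-2}.$$

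This proves (2.4). It follows that $E|T|\lesssim\mu+\nu$, which gives the first part of (2.5).

For the second part we may assume $t=\mu/\tau\ge4$. Put $z=t^{-1/(2p)}$, so that $\tau\le z\mu/2$. Then

$$\Pr(T\le\tau)\le\Pr(S<z\mu)+\Pr(|T-S|\ge z\mu/2)\lesssim z^2+z^{-2}t^{-2/p}=2t^{-1/p}.\qquad\square$$

For $p=3$ we shall also need the rule in which (1.2) is replaced by

$$R=\Lambda,\qquad j_0=\min\{j:D_j\ge\ell\}.\tag{2.7}$$

Lemmas 4 and 5 cover both choices. Call a nonnegative array $(z_{jk})_{j_0\le j<k\le\bar k}$ *small* if, for every $u>0$,

$$\sup_j\sum_kz_{jk}^u+\sup_k\sum_jz_{jk}^u\le C_u\Lambda^{-u}.$$

**LEMMA 4.** *The array $x_{jk}=a/\Phi(A_k)$ is small. If $p\ne3$, so is $y_{jk}=\nu/\Phi(A_k)$. For every $p<\infty$ and large $\Lambda$, we have $\tau_{jk}\ge\nu$ and*

$$\sup_k\sum_j\{\tau_{jk}/\Phi(A_k)\}^{1/p}\lesssim1.\tag{2.8}$$

**PROOF.** Let $Q=D_k/D_j$. From $m\ge Rc^{-2/3}D_j^{1/3}$ we obtain

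$$\frac{\delta_j}{A_k}=R^{-1}Q^{-1/3},\qquad\frac{\sigma}{A_k}\le R^{-3/2}Q^{1/6},\qquad m^{1/2}A_k\ge R^{3/2}D_j^{1/6}D_k^{1/3}.\tag{2.9}$$

Thus $x_{jk}\lesssim R^{-1}Q^{-1/6}$ for $p\le2$, and $x_{jk}\lesssim R^{-2}Q^{(p-6)/6}$ for $2<p\le6$. For $p>6$, use $s^{p-2}\le\sigma^{2p/3}$ and $cm\ge R\delta_j$ to get

$$x_{jk}\lesssim R^{-p}+R^{-4p/3}\delta_j^{2-p/3}\le R^{-p}+\Lambda^{-4p/3}c^{(7p+6)/(24p+9)}.$$

For $p\le3$ these bounds decay geometrically in $k-j$. For $p>3$ they are at most of order $\Lambda^{-1}$ times a positive power of $c$, while $\bar k\lesssim\log(1/c)$. So $x$ is small.

For $p\le2$, since $A_k\le1$,

$$y_{jk}\le\frac{(\sigma/A_k)(1+A_k/s)}{m^{1/2}A_k}\lesssim\frac{1+\sigma/A_k}{m^{1/2}A_k}\lesssim R^{-1}D_j^{-1/3}D_k^{-1/6}.$$

For $p>2$, (2.9) gives

$$y_{jk}\le\sigma^{p-1}m^{-1/2}A_k^{-p}\le R^{-3p/2}D_j^{-p/6}D_k^{(p-3)/6}.\tag{2.10}$$

So $y$ is small when $p<3$. For $p>3$, the definition of $\pi$ reads

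$$\pi^{(8p+3)/6}=c^{-(p-3)/9}.\tag{2.11}$$

Substituting $A_k=R(cm\sigma^2)^{1/3}$, we find

$$y_{jk}=R^{-p}c^{-p/3}m^{-1/2-p/3}s^{p-2}\sigma^{1-2p/3}\le\Lambda^{-1}D_j^{-(2p+3)/18}\min(\sigma,\sigma^{-1})^{(p-3)/3}.$$

For fixed $j$, $\sigma$ is geometric in $k$, so $y$ is again small.

If $p\ne3$, then $\tau_{jk}/\Phi(A_k)=(x_{jk}+y_{jk})^{1/2}$, and $y_{jk}\le1$ for large $\Lambda$. The remaining assertions follow. If $p=3$, then $\tau_{jk}\ge\nu$ is clear, and under either (1.2) or (2.7), (2.10) gives

$$\tau_{jk}/\Phi(A_k)\le x_{jk}^{1/2}+\Lambda^{-7/2}(D_{j_0}/D_j)^{1/2}.$$

This implies (2.8). □

**LEMMA 5.** *Let $\Lambda$ be large enough, and then $c$ small enough. If $j_0\le j\le\bar k$ and $b_j\le\delta_j$, then*

$$\Pr(T_{jk}>\tau_{jk}\text{ for some }k)\le4^{-d}.$$

**PROOF.** By (2.1), $\|g\|_p\lesssim\delta_j$, so $\mu\lesssim a$. If $p\ne3$, (2.5) bounds the probability by $C\sum_k(x_{jk}+y_{jk})^{1/2}\lesssim\Lambda^{-1/2}$.

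Let $p=3$. Write $\tau=\tau_{jk}=\tau'+\tau''$, where $\tau'=(aA_k^3)^{1/2}$. By Markov's inequality,

$$\sum_k\Pr(S>\tau/2)\lesssim\sum_kx_{jk}^{1/2}\lesssim\Lambda^{-1/2}.$$

It remains to treat $T-S$. Call $k$ exceptional if $D_k<\ell^6$ or $\sigma^2>1/\ell$. By (2.4),

$$\Pr(T-S>\tau/2)\lesssim(a+\nu)^2/\tau^2\lesssim x_{jk}+\ell^{-1}\min(1,\sigma^{-2}).$$

The sum over exceptional $k$ is $\lesssim\Lambda^{-1}+\ell^{-1}\log\ell$.

For the other $k$ we have $s=\sigma$, and we split

$$T-S=\int wg(e_1+e_2)+\int we_1e_2 .$$

Observe that $\sigma\le\delta_jD_k^{1/2}$ and $mA_k^3\ge R^4\delta_jD_k$. By (2.1), $\|Y\|_\infty\lesssim\delta_jD_k^{1/2}$. Lemma 1(b) and (2.6) show that the first integral has second moment

$$\lesssim\mu\|Y\|_\infty/m\lesssim\tau'^2R^{-4}D_k^{-1/2}.$$

The probabilities that it exceeds $\tau/4$ thus sum to $O(\Lambda^{-4})$.

For the second integral we use Talagrand's inequality [see Bousquet (2002)]. Let $Z=\sup_\varphi|(P_m-P)\varphi|$ over a countable class with variances at most $v^2$ and $|\varphi|\le b$. Then, with probability at least $1-e^{-x}$,

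$$Z\lesssim EZ+v(x/m)^{1/2}+bx/m.$$

Put $L=V_k-V_j$. By duality and Young's inequality, this applies to $Z=\|e_i\|_6$ with $v\lesssim\|L\|_{3/2}\lesssim D_k^{1/3}$ and $b\le\|L\|_6\lesssim D_k^{5/6}$. Take $x=2\ell\le2D_k^{1/6}$. Outside an event of probability $2e^{-2\ell}$, both $\|e_0\|_6$ and $\|e_1\|_6$ are $\lesssim\sigma$, and then

$$\|we_1\|_2\le\|w\|_3\|e_1\|_6\lesssim(\delta_j+\sigma)\sigma.$$

Given the first two batches, $\int we_1e_2$ is a centered average of $m$ independent terms. Their standard deviation is $\lesssim\|we_1\|_2$, and their modulus is $\lesssim D_k^{1/2}\|we_1\|_2$. Since $\sigma^2\ell\le1$, Bernstein's inequality gives

$$\Big|\int we_1e_2\Big|\lesssim(\delta_j+\sigma)\sigma(\ell/m)^{1/2}\le\tau'/\ell+\tau''/\Lambda$$

outside a further event of probability $2e^{-2\ell}$. The last step uses $\delta_j^2\sigma^2\ell/m\le a\sigma\ell/m\le\tau'^2\ell D_k^{-1/2}$. The integral is then below $\tau/4$. Finally, $\bar ke^{-2\ell}\to0$. □

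For the lower bounds we use periodized Meyer wavelets of one fixed type [Meyer (1992); Giné and Nickl (2016), Chapter 4]. These are real functions $\psi_{ki}\in\mathcal T_{k+1}$, for $k\ge0$ and $1\le i\le D_k$. They are orthonormal, have mean zero, and satisfy

$$\Big\|\sum_it_i\psi_{ki}\Big\|_p\asymp D_k^{1/2-1/p}\|t\|_p,\qquad\|F\|_p\gtrsim D_k^{1/2-1/p}\big\|(\langle F,\psi_{ki}\rangle)_i\big\|_p\tag{2.12}$$

for $1\le p\le\infty$. Fix a small $\kappa_0>0$. When $D_k\le m$ and $|\xi_i|\le1$, the function

$$f_{k,\xi}=1+\kappa_0m^{-1/2}\sum_i\xi_i\psi_{ki}$$

is a density with values in $[1/2,3/2]$. Lemma 2 gives

$$\rho(1)\asymp c^{1/3},\qquad\rho(f)\lesssim\delta_k\quad(f\in\mathcal F\cap\mathcal T_{k+1}).\tag{2.13}$$

**LEMMA 6.** *There is a $\kappa_1>0$ with the following property. Let $\mathcal J$ be a nonempty set of sufficiently large levels such that $H:=1+\log|\mathcal J|\le D_k\le m$ for $k\in\mathcal J$. Put*

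$$z_k=(D_k/m)^{1/2}(H/D_k)^{1/(2p)}.$$

*Suppose that the event $\{N\le m,\ \|\hat f-1\|_p\le\kappa_1\min_{\mathcal J}z_k\}$ has probability at least $1/2$ under the uniform density. Then, for some $k\in\mathcal J$ and $f\in\mathcal F\cap\mathcal T_{k+1}$,*

$$\|f-1\|_p\lesssim z_k,\qquad E_f\|\hat f-f\|_p\gtrsim z_k.$$

**PROOF.** Draw $k$ uniformly from $\mathcal J$ and put $\omega=(H/D_k)^{1/2}$. Let the $\xi_i$ be independent, equal to $\pm1$ with probability $\omega/2$ each and to $0$ otherwise. Let $f,f'$ be independent copies of $f_{k,\xi}$.

The $\chi^2$ divergence of the mixture law of $m$ observations from the uniform law is $E(\int ff')^m-1$. For different levels, $\int ff'=1$. Given a common level $k$,

$$E\Big(\int ff'\Big)^m\le E\exp\Big(\kappa_0^2\sum_i\xi_i\xi_i'\Big)=\{1+\omega^2(\cosh\kappa_0^2-1)\}^{D_k}\le e^{\kappa_0^4H}.$$

By convexity, the divergence is at most $(e^{\kappa_0^4H}-1)/|\mathcal J|\le e\kappa_0^4$. So the total variation distance is at most $1/10$.

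With probability at least $9/10$, the number of nonzero $\xi_i$ lies between $\omega D_k/2$ and $2\omega D_k$. In that case $\|f-1\|_p\asymp z_k$ by (2.12). The event in the statement is determined by $m$ observations and the randomization. It therefore has probability at least $3/10$ under some such $f$. Taking $\kappa_1$ small completes the proof. □

**LEMMA 7.** *Let $D_k\le m$, and let $\tilde f$ be any estimate based on $m$ observations. For some $\xi\in\{-1,1\}^{D_k}$ and $f=f_{k,\xi}$,*

$$\Pr{}_f\{\|\tilde f-f\|_p\ge\kappa(D_k/m)^{1/2}\}\ge1/7.$$

**PROOF.** This is Assouad's argument. Take $\xi$ uniform. Changing one sign gives a $\chi^2$ divergence of at most $8\kappa_0^2/m$ per observation, hence a total variation distance of at most $1/2$ for the sample. Thus $\xi_i\langle\tilde f,\psi_{ki}\rangle\le0$ with probability at least $1/4$, for each $i$. With probability at least $1/7$ this happens for at least $D_k/8$ indices. Now apply (2.12). □

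## 3. Proofs of Theorem 1 and Corollary 1

**PROOF OF THEOREM 1.** *Upper bound for $p<\infty$.* Fix $\Lambda$ as in Lemmas 4 and 5. Under (1.2), and also under (2.7) when $p=3$, we show that

$$\mathcal R(f)\lesssim R\,\{r(f)+\delta_{j_0}\}.\tag{3.1}$$

Since $\delta_0\le r$, Lemma 2 then gives the required bound.

Let $j^*$ be the least $j\ge j_0$ with $\delta_j\ge r$, so that $\delta_{j^*}\lesssim r+\delta_{j_0}$. The minimum defining $r$ is attained at an index not exceeding $j^*$. Hence $b_j\le r\le\delta_j$ for all $j\ge j^*$. The stages are independent, so Lemma 5 gives

$$\Pr(J\ge j^*+i)\le4^{-di},\qquad i\ge0.\tag{3.2}$$

The batch sizes grow geometrically. Thus $cN\lesssim R\delta_J$, and $cEN\lesssim R\delta_{j^*}$.

Let $N_j$ be the nonrandom total number of observations in stages $j_0,\ldots,j$. For $j\le\bar k$ we have $D_j/N_j\le\delta_j^2\le1$. By Lemma 1(a), the Cauchy–Schwarz inequality and (3.2),

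$$E\|V_J*(P_N-P)\|_p\lesssim\sum_j\delta_j\Pr(J=j)^{1/2}\lesssim\delta_{j^*}.$$

It remains to prove $E\beta_J\lesssim A_{j^*}$. This is trivial if $j^*>\bar k$, since then $A_{j^*}>1$. Otherwise put $k=j^*$. For $j\ge k$ we have $\beta_j\lesssim\delta_k$.

Consider $j<k$ with $\beta_j>CA_k$, where $C$ is large. For the pair $(j,k)$ we have $\|g\|_p\ge\beta_j-\beta_k\ge\beta_j/2\ge A_k$. Since $\Phi(t)/t^p$ is nondecreasing, (2.3) gives

$$\mu\ge\{\beta_j/(2A_k)\}^p\,\Phi(A_k).$$

By (2.5),

$$\beta_j\Pr(J=j)\le\beta_j\Pr(T_{jk}\le\tau_{jk})\lesssim A_k\{\tau_{jk}/\Phi(A_k)\}^{1/p}.$$

By (2.8), these terms sum to $O(A_k)$. All remaining $j$ have $\beta_j\lesssim A_k$. This proves (3.1).

*Upper bound for $p=\infty$.* Take $n=\lceil c^{-3/4}\rceil$ and select the bandwidth by the method of Goldenshluger and Lepski. Consider the levels with $D_j^*\le n$. Put $F_j=V_j*P_n$, and let $\lambda_j$ be as in Lemma 1(c), with $m=n$. Let $\zeta$ be the maximum appearing there. Define

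$$\Delta_j=\max_{k\ge j}(\|F_k-F_j\|_\infty-2\lambda_k)_+,$$

and let $\hat\jmath$ minimize $\lambda_j+\Delta_j$. For every $j$,

$$\|F_{\hat\jmath}-F_j\|_\infty\le4(\lambda_j+\Delta_j),\qquad\Delta_j\le Cb_j+2\zeta.$$

It follows that $E\|F_{\hat\jmath}-f\|_\infty\lesssim\min_j(b_j+\lambda_j)\lesssim1$.

The index attaining $r$ satisfies $D_j^*\le r^3/c$. If it is not among the levels considered, then $r^3>cn$. In either case,

$$E\|F_{\hat\jmath}-f\|_\infty\lesssim r+\min\{1,r^{3/2}(cn)^{-1/2}\}\le r+r(cn)^{-1/3}\lesssim c^{-1/12}r.$$

The sampling cost is $cn\asymp c^{1/4}\le c^{-1/12}r$, as required.

*Lower bounds.* For $p<3$, apply Lemma 7 with $k=0$, $m=\lceil c^{-2/3}\rceil$ and $\tilde f=\hat f\,1\{N\le m\}$. At the resulting $f$, either $N>m$ or $\|\hat f-f\|_p\gtrsim c^{1/3}$ has probability at least $1/14$. Thus $\mathcal R(f)\gtrsim c^{1/3}\gtrsim\rho(f)$.

Now let $p\ge3$ and $m=\lceil\pi c^{-2/3}\rceil$. Suppose that a procedure has worst-case ratio at most $\eta\pi$, where $\eta$ is a small constant. By (2.13), under the uniform density,

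$$E\|\hat f-1\|_p\lesssim\eta\pi c^{1/3},\qquad EN\lesssim\eta m.\tag{3.3}$$

If $p=3$, take $\mathcal J=\{k:m^{1/2}\le D_k\le m\}$ in Lemma 6. Then $H\asymp\ell$ and

$$z_k\asymp m^{-1/2}D_k^{1/3}\ell^{1/6}\asymp\pi^{-1/2}\ell^{1/6}\delta_k=\pi\delta_k.$$

If $3<p<\infty$, let $\mathcal J$ consist of the largest $k$ with $D_k\le m$. By (2.11),

$$z_k\asymp m^{-1/(2p)}\asymp\pi(cm)^{1/3}\asymp\pi\delta_k.$$

In both cases $z_k\gtrsim\pi c^{1/3}$. So (3.3) and Markov's inequality verify the hypothesis of Lemma 6. By (2.13), the density it provides has $\mathcal R(f)/\rho(f)\gtrsim\pi$, with a constant independent of $\eta$. For small $\eta$ this is a contradiction.

If $p=\infty$, let $k$ be the least level with $D_k\log D_k\ge m$. Consider the densities $f_i=1+\kappa_0D_k^{-1/2}\psi_{ki}$. They satisfy

$$\|f_i-1\|_\infty\ge\kappa,\qquad\rho(f_i)\lesssim(cm)^{1/3}\asymp1/\pi.$$

For $m$ observations, their equal mixture has $\chi^2$ divergence from the uniform law at most $D_k^{-1}\exp(\kappa_0^2m/D_k)$, which tends to $0$. By (3.3), the event $\{N\le m,\ \|\hat f-1\|_\infty\le\kappa/2\}$ then has probability at least $1/2$ under some $f_i$. Hence $\mathcal R(f_i)/\rho(f_i)\gtrsim\pi$, again a contradiction.

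*Nonrandom sample sizes.* The case $p=\infty$ is covered above. Let $p<\infty$ and $N=n$. At the uniform density the ratio is $\gtrsim c^{2/3}n$. Lemma 7, with $m=n$ and $D_k\asymp n$, gives a density at which it is $\gtrsim(cn)^{-1/3}$. The larger of these two quantities is at least $c^{-1/12}$. □

**PROOF OF COROLLARY 1.** Write $\gamma_\alpha=\alpha/(3\alpha+d)$. The fixed choices of $n$ and $h$ in the proof of Lemma 2 give $\mathcal M_\alpha\lesssim c^{\gamma_\alpha}$ for $p<\infty$, and $\mathcal M_\alpha\lesssim\{c\log(1/c)\}^{\gamma_\alpha}$ for $p=\infty$. Note also that $f\in\mathcal F\cap\mathcal T_{k+1}$ belongs to $\Sigma_\alpha$ whenever $\|f-1\|_p\le2^{-k\alpha}$.

(a) Use (1.2) for $p<3$ and (2.7) for $p=3$. On $\Sigma_\alpha$, (3.1) gives $\mathcal R\lesssim r+(c\ell)^{1/3}\lesssim c^{\gamma_\alpha}$.

For the lower bound, let $m=\lceil c^{\gamma_\alpha-1}\rceil$. Take the largest $k$ with $C(D_k/m)^{1/2}\le2^{-k\alpha}$, where $C$ is large. The densities in Lemma 7 then lie in $\Sigma_\alpha$, and $(D_k/m)^{1/2}\asymp cm\asymp c^{\gamma_\alpha}$. Applying that lemma to $\hat f\,1\{N\le m\}$ gives $\mathcal M_\alpha\gtrsim c^{\gamma_\alpha}$.

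(b) Suppose that $\sup_{\Sigma_{\alpha'}}\mathcal R<c^{-\eta}\mathcal M_{\alpha'}$. Then $\mathcal R(1)\le c^{\gamma_{\alpha'}-2\eta}$. Let $m=\lceil c^{\gamma_{\alpha'}-1-3\eta}\rceil$. In Lemma 6 take $\mathcal J=\{k\}$, where $k$ is the largest level with $Cz_k\le2^{-k\alpha}$. Since $\alpha>d/(2p)$, we have $D_k\le m$. Moreover,

$$z_k\asymp m^{-\alpha/(2\alpha+d-d/p)}.$$

This is of the order of a power of $c$. As $\alpha'\to\infty$ and $\eta\to0$, the exponent tends to $2\alpha/(6\alpha+3d-3d/p)$, which is less than $\gamma_\alpha$ because $p>3$. Hence $z_k\ge c^{\gamma_\alpha-3\eta}$ for large $\alpha'$ and small $\eta$.

Markov's inequality now verifies the hypothesis of Lemma 6. We obtain $f\in\Sigma_\alpha$ with $\mathcal R(f)\gtrsim c^{\gamma_\alpha-3\eta}$, which exceeds $c^{-\eta}\mathcal M_\alpha$ for small $c$. □

## 4. Proof of Theorem 2

In this section $f$ is any density on $\mathbb R^d$, and (A.3) holds. Constants depend only on $K$ unless stated otherwise. Write

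$$B(h)=\|K_h*f-f\|_1,\qquad v(n,h)=E\|\hat f_{n,h}-K_h*f\|_1.$$

As before, $v$ is nonincreasing in $n$, and both $B$ and $v/2$ are at most $E\|\hat f_{n,h}-f\|_1$. The size of $v$ now depends on $f$ in an essential way. We therefore replace the quadratic statistic by one built from signs of Poisson counts.

**LEMMA 8.** *With $u=K_h*f$ and $D=\|K_h\|_\infty$,*

$$\int\min\{u,(uD/n)^{1/2}\}\lesssim v(n,h)+n^{-1/2}.$$

**PROOF.** Symmetrization gives

$$E\Big\|n^{-1}\sum_i\epsilon_iK_h(\cdot-X_i)\Big\|_1\le2v(n,h)+n^{-1/2}.$$

Let $Q$ be a cube on which $K$ is bounded away from zero. Let $Z$ count the observations in $x-hQ$, and put $u_0(x)=D\,P(x-hQ)$. By Khintchine's inequality, the expected modulus of the signed average at $x$ is $\gtrsim(D/n)EZ^{1/2}$. By Hölder's inequality,

$$EZ^{1/2}\ge(EZ)^{3/2}(EZ^2)^{-1/2}\gtrsim\min\{EZ,(EZ)^{1/2}\}.$$

This proves the assertion with $u_0$ in place of $u$. Finitely many translates of $Q$ cover the support of $K$, so $u$ is at most a sum of that many translates of $u_0$. The function $t\mapsto\min\{t,(tD/n)^{1/2}\}$ is increasing and subadditive, and the lemma follows. □

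**LEMMA 9.** *If $Z,Z'$ are independent Poisson variables with means $\lambda\ge\lambda'$, then*

$$E\operatorname{sign}(Z-Z')\gtrsim\min\{1,(\lambda-\lambda')/(1+\sqrt{\lambda'})\}.$$

**PROOF.** The expectation vanishes at $\lambda=\lambda'$. Its derivative in $\lambda$ is $\Pr(Z-Z'\in\{-1,0\})$, which is at least

$$\Pr(Z=Z')=e^{-(\sqrt\lambda-\sqrt{\lambda'})^2}\sum_ip_\theta(i)^2.$$

Here $p_\theta$ is the Poisson mass function with mean $\theta=\sqrt{\lambda\lambda'}$. By the Chebyshev and Cauchy–Schwarz inequalities, the sum is $\gtrsim1/(1+\sqrt\theta)$. So the derivative is nonnegative, and it is $\gtrsim1/(1+\sqrt{\lambda'})$ for $\lambda'\le\lambda\le\lambda'+1+\sqrt{\lambda'}$. Integrate. □

**The procedure.** Let $\mathcal H$ consist of the integer powers of $1+c$ lying in $[c/2,1]$. The stages are indexed by those $j\ge0$ for which $\varepsilon=2^jc^{1/3}\log(1/c)\le1$. Put $m=\lceil\varepsilon/c\rceil$. Each stage uses new observations and has three steps.

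1. From two batches of size $m$, form kernel estimates $F_h$ and $F_h'$. Call $h\in\mathcal H$ admissible if $\|F_h-F_h'\|_1\le3\varepsilon$. If none is admissible, pass to the next stage. Otherwise use a third batch of size $m$ to select $q$ among the admissible $F_h$ by the minimum distance method.

2. Draw a Poisson$(m)$ number of observations, and simulate an independent Poisson$(m)$ number of points from $q$. Give every point an independent uniform mark $U$ in $[0,1]$. Let $Z_h(x)$ count the observed points $X$ with $U\le K_h(x-X)/\|K_h\|_\infty$. Define $Z_h'(x)$ likewise from the simulated points, and set $\varphi_h=\operatorname{sign}(Z_h-Z_h')$.

3. From a last batch of size $m$, form kernel estimates $F_h''$ and $T_h=\int\varphi_h(F_h''-K_h*q)$. If $T_h\le14\varepsilon$ for all $h\in\mathcal H$, stop and report $q$.

If no stage stops, report $K$.

The minimum distance selection [Devroye and Lugosi (2001), Theorem 6.3] satisfies

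$$\|q-f\|_1\le3\min_{h\text{ admissible}}\|F_h-f\|_1+4\Delta,\tag{4.1}$$

where $\Delta$ is the largest absolute error of the third empirical measure on the sets $\{F_h>F_{h'}\}$, $h,h'\in\mathcal H$.

**PROOF OF THEOREM 2.** Let $\rho'$ be the infimum in (1.1) restricted to $c\le h\le1$. We first show that, for small $c$ and uniformly over all densities,

$$\mathcal R(f)\lesssim\rho'(f)+c^{1/3}\log(1/c).\tag{4.2}$$

Let $r$ be a large constant multiple of the right side, and let $n=\lceil r/c\rceil$. Note that $n^{-1/2}\le r$. By (A.3), rounding a bandwidth down to $\mathcal H$ changes the estimate by $O(c)$ in $L_1$. Hence some $h^*\in\mathcal H$ satisfies

$$B(h^*)\le r,\qquad v(n,h^*)\le r.$$

The expected cost of running all stages is $O(1)$, and the error is at most $2$. We may therefore assume $r\le1/2$.

At every stage $m\varepsilon^2\ge\log^3(1/c)$, while $|\mathcal H|$ is at most polynomial in $1/c$. By McDiarmid's and Hoeffding's inequalities, the following hold at all stages and for all $h\in\mathcal H$, outside an event of probability $O(c)$:

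(i) $\|F_h-K_h*f\|_1$ and $\|F_h-F_h'\|_1$ are within $\varepsilon$ of their means;

(ii) $\Delta\le\varepsilon$;

(iii) $T_h\le\int\varphi_h\,K_h*(f-q)+\varepsilon\le\|f-q\|_1+\varepsilon$.

*Late stopping.* Consider the first stage with $\varepsilon\ge r$. It has $\varepsilon\le2r$ and $m\ge n$. By (i), $h^*$ is admissible and $\|F_{h^*}-f\|_1\le3\varepsilon$. By (ii) and (4.1), $\|q-f\|_1\le13\varepsilon$. By (iii), the procedure stops. Consequently $cEN\lesssim r$, and stopping at or after this stage contributes $O(r)$ to the expected error.

*Early stopping.* Consider a stage with $\varepsilon<r$. Condition on its first step, and assume (i). Write $q=F_{h_0}$ and $A=\|q-f\|_1$. Suppose that $A\ge C_2r$, with $C_2$ large.

Admissibility, (i) and Jensen's inequality give $v(m,h_0)\le4\varepsilon$, so $\|q-K_{h_0}*f\|_1\le5\varepsilon$. Take $h=h^*$. Since convolutions commute,

$$\|q-K_h*q\|_1\le10\varepsilon+B(h)\le11r.$$

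Put $u=K_h*f$, $u'=K_h*q$, $g=u-u'$ and $D=\|K_h\|_\infty$. Then $A-12r\le\|g\|_1\le A$ and $\int g=0$.

Let $G=\{g>0,\ u\ge D/n\}$. Lemma 8 gives $\int_{u<D/n}u\lesssim r$, and $g\le u$. Hence $\int_Gg\ge A/8$. On $G$,

$$(uD/m)^{1/2}+D/m\le2(n/m)(uD/n)^{1/2}.$$

By Lemma 8, the integral of the right side over $G$ is $\lesssim r^2/\varepsilon$.

The counts $Z_h(x)$ and $Z_h'(x)$ are independent Poisson variables with means $mu(x)/D$ and $mu'(x)/D$. By Lemma 9, $gE\varphi_h\ge0$ everywhere. That lemma and the Cauchy–Schwarz inequality yield

$$ET_h=\int gE\varphi_h\gtrsim\int_G\frac{g^2}{g+(uD/m)^{1/2}+D/m}\gtrsim\frac{A^2}{A+r^2/\varepsilon}\gtrsim\frac{A\varepsilon}{r}.\tag{4.3}$$

For large $C_2$ this exceeds $28\varepsilon$.

Chebyshev's inequality, applied to $Z_h-Z_h'$, gives pointwise

$$g^2\operatorname{Var}\varphi_h\le4g^2\Pr(\varphi_h\ne\operatorname{sign}g)\le4D(u+u')/m.$$

The variables $\varphi_h(x)$ and $\varphi_h(y)$ are independent when $|x-y|>Ch$. Therefore

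$$\operatorname{Var}\int\varphi_hg\lesssim h^d\int g^2\operatorname{Var}\varphi_h\lesssim1/m.$$

Given $\varphi_h$, the variance of $T_h$ is at most $1/m$. So $\operatorname{Var}T_h\lesssim1/m$, and (4.3) gives

$$A\Pr(T_h\le14\varepsilon)\lesssim\frac{r^2}{Am\varepsilon^2}\le\frac r{m\varepsilon^2}.$$

The sum of $1/(m\varepsilon^2)$ over the stages is bounded. Early stops with $A\ge C_2r$ thus contribute $O(r)$ to the expected error, and the other early stops contribute at most $C_2r$. This proves (4.2).

*Passage to the limit.* Fix $f$, and let constants now depend on $f$. Universal $L_1$ consistency [Devroye and Györfi (1985)] gives $\rho\to0$ as $c\to0$. Choose $(n,h)$ with total risk at most $2\rho$.

Take $t\ne0$ at which the characteristic function $\phi$ of $f$ does not vanish. Then

$$B(h)\ge|\phi(t)|\int\{1-\cos(ht\cdot x)\}K(x)\,dx\gtrsim\min(h^2,1).$$

Hence $h\to0$, and $u=K_h*f\to f$ in $L_1$. In particular, $\int\min(u,u^{1/2})$ stays bounded away from zero. With $n'=\max(n,\lceil c^{-2/3}\rceil)$, Lemma 8 gives

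$$\min\{1,(n'h^d)^{-1/2}\}\lesssim\rho+c^{1/3}\to0.$$

For small $c$ we have $n'\le1/c$, so $c\le h\le1$ and $\rho'\le2\rho$. Furthermore,

$$\rho+c^{1/3}\gtrsim h^2+(n'h^d)^{-1/2}+cn'\gtrsim c^{2/(6+d)}.$$

Since $2/(6+d)<1/3$, it follows that $c^{1/3}\log(1/c)=o(\rho)$. The constant in (4.2) does not depend on $f$, and the theorem follows. □
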